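# Nonlinear Deconvolution With Supersmooth Errors: Optimal Rates for Scattered Singularities

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the error in a deconvolution problem is supersmooth of order $s$, linear estimators of a density in the Besov class $B_{\sigma pq}$, $1\le p<2$, converge at best at the rate $(\log n)^{-\sigma'/s}$, where $\sigma'=\sigma+1/2-1/p$. In the worst case no estimator does better. We show that nonlinear estimators gain a power of $\log n$ once the risk is averaged over the locations of the local features. The densities consist of a smooth background and possibly infinitely many jumps or cusps, with weak $\ell_p$ amplitudes, scattered locations, and random signs if $p\ge1$. Here $0<p<2$ and $\sigma\ge1/p$. Linear estimators still have the exponent $\sigma'$. For singularities of a common known order, the optimal exponent is**

$$\rho=\min\Big\{\sigma,\ \min_{k\ge1}\Big(\sigma'+\frac{k-1}{2}\Big)\Big(1+\frac1{(2k-1)p}\Big)\Big\}.$$

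**If $1\le p<2$ and $\sigma>1/p$, the risk has the exact order $(\log n)^{-\sigma/s}$. For $1<p<2$, one estimator attains this order without knowing $\sigma$, $p$, or the orders of the singularities, given an upper bound on those orders. For $1\le p<2$, a power of $\log n$ is also gained on Besov bodies under priors whose Daubechies coefficients are exchangeable within levels.**

***Index Terms*—Adaptive estimation, Besov spaces, deconvolution, linear estimators, minimax estimation, super-resolution, supersmooth errors.**

## I. Introduction

Measurement error erases the fine structure of a distribution, most thoroughly when the error is smooth. In the standard model one observes independent copies $Y_1,\dots,Y_n$ of

$$Y=X+\varepsilon ,$$

where $\varepsilon$ is independent of $X$ and has a known density $f_\varepsilon$. The density $f$ of $X$ is to be recovered in $L^2$. The error is supersmooth of order $s$ if its characteristic function decays like $\exp(-c|t|^s)$, as it does for normal and Cauchy errors.

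Optimal rates over Lipschitz classes were found in [6] and [13], and linear estimators attain them. Supersmooth errors are studied further in [4], [19], and [20]. The case for nonlinear methods rests on spatially inhomogeneous functions, usually modeled by Besov classes with $p<2$. There, thresholding is faster than every linear method, both for direct data [11] and for mildly ill-posed problems [9], [14]. See [18] for the multivariate theory.

Fan and Koo [14] examined whether this advantage survives supersmooth errors. They showed that the best linear rate is $(\log n)^{-\sigma'/s}$ and that no estimator is faster than $(\log n)^{-\sigma/s}$. They concluded that linear estimators are suboptimal, although they found no estimator that does better. In the worst-case sense that conclusion is incorrect. An elementary argument, recorded in Proposition 1, shows that the linear rate is minimax.

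This paper shows that their two exponents are the right ones for an average risk. The density that defeats all estimators has a feature with no low frequencies at all. A jump or a cusp leaves a trace at every frequency, and several of them must be placed close together before the traces cancel. We therefore average over the locations, and over the signs if $p\ge1$, and take the worst case over everything else. The singularities need not be finite in number or separated. Under the conditions of Section II, the results are as follows.

1. Averaging does not help linear estimators. Their best rate remains $(\log n)^{-\sigma'/s}$ (Theorem 1).
2. For singularities of a common known order, the optimal rate is $(\log n)^{-\rho/s+o(1)}$ whenever $0<p<2$ and $\sigma\ge1/p$ (Theorems 2 and 3). Always $\rho>\sigma'$. In the range $1\le p<2$, $\sigma>1/p$ of [14], the rate is $(\log n)^{-\sigma/s}$ up to constants. As $p\downarrow0$ with $\sigma'$ fixed, $\rho$ passes through infinitely many transitions and tends to infinity.
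3. For $1<p<2$, each singularity may have its own unknown order in a bounded range. One estimator attains $(\log n)^{-\sigma/s}$ adaptively, and it is also minimax in the worst case (Theorem 4).
4. For $1\le p<2$, linear estimators are also suboptimal on Besov bodies under exchangeable priors, provided the wavelets have compact support (Theorem 5). Here we obtain the exact rate only for $p$ close enough to $2$.

The formula for $\rho$ has a simple explanation. The data determine the Fourier transform of $f$ almost exactly up to a frequency $T\asymp(\log n)^{1/s}$. Our estimators fit a few singularities in each cell of length $1/T$ and extrapolate them to higher frequencies. The fit is disturbed by the background and by the many singularities of amplitude about $T^{-1/p}$. Against this disturbance, $k$ large singularities within a distance $\delta$ cannot be resolved when $(T\delta)^{2k-1}\le T^{-1/p}$. Such a cluster has probability about $\delta^{k-1}$ and costs $\delta^{2\sigma'}$ in squared error. This gives the $k$th term in $\rho$.

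The closest earlier work concerns finitely many or separated singularities. A single change point is estimated from indirect data in [15], and separated jumps are recovered from Fourier coefficients in [2]. For super-resolution of point sources see [5] and [8]. The exponent $2k-1$ for a cluster is known from [3] and [17]. Our use of Newton interpolation to compare atomic measures follows [21]. That nonlinear approximation beats linear approximation for random piecewise smooth functions and Lévy processes is shown in [7] and [12], where the function is fully observed. The main new tool here is Lemma 3, which bounds the instability of any configuration of atoms by the rarity of that configuration.

Section II gives the definitions and conditions. Linear estimators are treated in Section III and the optimal rates in Section IV. Section V concerns adaptation, and Section VI exchangeable wavelet coefficients.

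## II. Preliminary

### A. Notation

Positive constants $C$ and $c$ may change from line to line. They may depend on the fixed parameters, but not on $n$ or on the member of the class considered. All statements are for large $n$. Throughout,

$$0<p<2,\qquad \sigma\ge\frac1p,\qquad \sigma'=\sigma+\frac12-\frac1p,\qquad \nu=\sigma'+\frac12\ge1 .$$

Write $\hat g(t)=\int e^{\mathrm itx}g(x)\,dx$. Fix an even $C^\infty$ function $0\le\gamma\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $P_Tg$ have the transform $\gamma(t/T)\hat g(t)$. With $\|g\|_{2,\infty}=\max(\|g\|_2,\|g\|_\infty)$, put

$$\|b\|_{(\sigma)}=\|b\|_{2,\infty}+\sup_{T\ge1}T^\sigma\|b-P_Tb\|_{2,\infty}.$$

This is a norm on $B_{\sigma2\infty}\cap B_{\sigma\infty\infty}$. As in [14], $D_{\sigma pq}(M)$ is the set of densities with $B_{\sigma pq}$ norm at most $M$.

For a class $\mathcal P$ of laws of random densities, define

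$$\mathcal R_n(f^\star,\mathcal P)=\sup_{\pi\in\mathcal P}\Big\{\int \boldsymbol E_f\|f^\star-f\|_2^2\,d\pi(f)\Big\}^{1/2}.$$

Let $\mathcal R_n(\mathcal P)$ be the infimum over all estimators $f^\star$. Without a subscript, $\boldsymbol E$ averages over both $f$ and the sample.

### B. Error Distributions

Let $\Phi_\varepsilon$ be the characteristic function of $\varepsilon$. Upper bounds use (E1) and lower bounds use (E2), where $s,d_0,\dots,d_4$ are positive.

**(E1)** $|\Phi_\varepsilon(t)|\ge d_0\exp(-d_1|t|^s)$ for all $t$.

**(E2)** $|\Phi_\varepsilon(t)|\le d_2\exp(-d_3|t|^s)$ for all $t$, and $\boldsymbol E|\varepsilon|^{d_4}<\infty$.

### C. Scattered Singularities

For $\mu\ge1$, define $H_\mu\in L^2$ by

$$\hat H_\mu(t)=\{1-\gamma(t)\}\,t^{-\mu}\,1\{t>0\}.$$

This function is smooth away from the origin and decays faster than any power. We call $\operatorname{Re}\{aH_\mu(x-\xi)\}$ a singularity of order $\mu$, amplitude $a\in\mathbb C$, and location $\xi$. Up to a smooth function, every cusp $c_+(x-\xi)_+^{\mu-1}+c_-(\xi-x)_+^{\mu-1}$ has this form. Jumps have order $1$ and kinks have order $2$.

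Fix $M,S>0$ and $\bar\nu\ge\nu$. The class $\mathcal S$ consists of the laws of all random probability densities

$$f=b+\zeta\operatorname{Re}\sum_i a_iH_{\nu_i}(\cdot-\xi_i)\tag{1}$$

that satisfy the following conditions.

**(S1)** Almost surely $\|b\|_{(\sigma)}\le M$, $0\le\zeta\le1$, $|a_i|\le M$, $|\xi_i|\le S$, and $\nu\le\nu_i\le\bar\nu$.

**(S2)** For all $k\ge1$, all $y_1,\dots,y_k>0$, and all intervals $I_1,\dots,I_k$, the expected number of $k$-tuples of distinct indices with $|a_{i_j}|>y_j$ and $\xi_{i_j}\in I_j$ for every $j$ is at most $\prod_j (M/y_j)^p|I_j|$.

**(S3)** If $p\ge1$, then given the locations, the orders, and the amplitudes up to sign, the signs are independent and fair.

The subclass in which every $\nu_i$ equals $\nu$ is denoted by $\mathcal S_0$. The background $b$ and the factor $\zeta$ may depend on the singularities in any way. In particular, they can be used to make $f$ a density.

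Conditions (S1) and (S2) give $\boldsymbol E\sum|a_i|^2\le C$, and also $\boldsymbol E(\sum|a_i|)^2\le C$ if $p<1$. Hence the series in (1) converges in $L^2$.

Condition (S2) holds, for a suitable $M$, in the following two cases.

- The locations are independent with uniformly bounded densities, and $|a_i|\le Ci^{-1/p}$. The moduli may be chosen after the locations have been seen.
- The pairs $(|a_i|,\xi_i)$ form a Poisson process of intensity $ca^{-1-p}\,da\,d\xi$ on $(0,M]\times[-S,S]$. This covers symmetric $p$-stable Lévy processes with their large jumps removed, and their fractional integrals.

A singularity of order $\nu$ has wavelet coefficients of size about $|a|2^{-j\sigma'}$ at a few positions of level $j$. Thus (S2) is a weak $\ell_p$ counterpart of the Besov constraint $\|\beta_{j\cdot}\|_p\le M2^{-j\sigma'}$. It does not confine $f$ to a fixed Besov ball.

### D. Exchangeable Wavelet Coefficients

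Let $\phi$ and $\psi$ be a Daubechies scaling function and wavelet with exactly $r>\sigma$ vanishing moments. They have compact support, and $\hat\phi$ has no zero in $[-\pi,\pi]$. Let $V_j$ be the associated approximation spaces, and put $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$.

For $1\le p<2$, the class $\mathcal W$ consists of the laws of all random probability densities

$$f=f_\circ+b+\sum_{j\ge0}\ \sum_{|k|\le S2^j}\beta_{j,k}\psi_{j,k}$$

with $f_\circ\in V_0$, $\|b\|_{(\sigma)}\le M$, and $\|\beta_{j\cdot}\|_p\le M2^{-j\sigma'}$, such that permuting the entries of any one level leaves the law of $(\beta_{j,k})$ unchanged. The priors commonly used with wavelets have this symmetry [1], [10].

## III. Linear Deconvolution Estimators

### A. The Worst Case

An estimator is linear if it has the form $\sum_{m=1}^nT_m(Y_m,x)$ with arbitrary measurable functions $T_m$. Let $\mathcal R_n^L(\mathcal P)$ be the infimum of the risk over such estimators.

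In all upper bounds, $T$ is the largest power of two with $d_1(8T)^s\le\frac14\log n$. Let $\hat\Phi_n$ be the empirical characteristic function. Define $\tilde f$ by letting its transform be $\hat\Phi_n/\Phi_\varepsilon$ on $[-8T,8T]$ and zero elsewhere. Then $\boldsymbol E_f\tilde f$ and $f$ have the same transform on that interval. Put $e=\tilde f-\boldsymbol E_f\tilde f$. By (E1) and Minkowski's inequality, for every $\beta\ge2$,

$$\{\boldsymbol E_f\|e\|_2^\beta\}^{1/\beta}\le CT^{1/2}n^{-1/4}.\tag{2}$$

*Proposition 1:* Let $1\le p<2$, $1\le q\le\infty$, and $\sigma>1/p$, and let $M$ exceed the $B_{\sigma pq}$ norm of some Cauchy density. Under (E1) and (E2),

$$\inf_{f^\star}\sup_{f\in D_{\sigma pq}(M)}\{\boldsymbol E_f\|f^\star-f\|_2^2\}^{1/2}\asymp(\log n)^{-\sigma'/s},$$

and the linear estimator $P_T\tilde f$ attains this rate.

### B. The Average Case

*Theorem 1:* Under (E1) and (E2),

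$$\mathcal R_n^L(\mathcal S_0)\asymp\mathcal R_n^L(\mathcal S)\asymp(\log n)^{-\sigma'/s},\qquad \mathcal R_n^L(\mathcal W)\ge c(\log n)^{-\sigma'/s}.$$

### C. Proof of Proposition 1

In all lower bounds, $T$ denotes the cutoff of the next lemma.

*Lemma 1:* Assume (E2), and let $f_0$ be a Cauchy density. There are powers of two $T\asymp(\log n)^{1/s}$ with the following property. If $|g|\le f_0$ and $\hat g=0$ on $[-T,T]$, then $\|g*f_\varepsilon\|_1\le n^{-2}$. If also $g=f-f'$ for two densities, then every estimator satisfies

$$\boldsymbol E_f\|f^\star-f\|_2^2+\boldsymbol E_{f'}\|f^\star-f'\|_2^2\ge\|g\|_2^2/4 .$$

*Proof:* We may assume $d_4<1$. Splitting the integral at $\pm y$ gives

$$\|g*f_\varepsilon\|_1\le\sqrt{2y}\,d_2e^{-d_3T^s}\|f_0\|_2+Cy^{-d_4}.$$

Take $y=n^{3/d_4}$, and let $T^s$ be a large multiple of $\log n$. The two sample distributions are then within $1/n$ in total variation, which gives the last assertion. □

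The upper bound in Proposition 1 follows from (2) and the embedding $B_{\sigma pq}\subset B_{\sigma'2\infty}$.

For the lower bound, let $f_0$ be a Cauchy density of norm less than $M$. Let $\psi^*$ be Meyer's wavelet, and put $g(x)=cT^{1/2-\sigma'}\psi^*(Tx)$. For small $c$, we have $|g|\le f_0$ and $f_0+g\in D_{\sigma pq}(M)$. Since $\hat g=0$ on $[-T,T]$ and $\|g\|_2=cT^{-\sigma'}$, Lemma 1 applies.

### D. Proof of Theorem 1

For $\mu\ge\nu$ we have $\|H_\mu-P_TH_\mu\|_2\le CT^{-\sigma'}$. Use the triangle inequality if $p<1$ and (S3) if $p\ge1$. This gives $\boldsymbol E\|f-P_Tf\|_2^2\le CT^{-2\sigma'}$ on $\mathcal S$, so $P_T\tilde f$ attains the stated rate.

From now on, $f_0$ is a Cauchy density whose scale is so large that $\|f_0\|_{(\sigma)}\le M/2$. We prove the two lower bounds together.

- For $\mathcal S_0$, let $\Theta=\operatorname{Re}(\mathrm iH_\nu)$, and let $\xi$ be uniform on $[-S,S]$. The function $\Theta$ is a sine integral and is bounded even when $\nu=1$.
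- For $\mathcal W$, let $2^j=4T$ and $\Theta=2^{-j\sigma'}\psi_{j,0}$, and let $\xi$ be uniform on $[-S,S]\cap2^{-j}\mathbb Z$.

In both cases $\int\Theta=0$ and $|\Theta(\cdot-\xi)|\le Cf_0$. For small $c$, the law of $f_0\pm c\Theta(\cdot-\xi)$ with a fair sign belongs to the class. Also, $|\hat\Theta|\ge cT^{-\nu}$ on a subinterval of $[3T,4T]$ of length $cT$.

Consider a linear estimator whose risk $\mathcal R$ over the class is at most $1$. For $|g|\le Cf_0$ with $\int g=0$, set

$$Lg(x)=\sum_m\int T_m(y,x)\,(g*f_\varepsilon)(y)\,dy .$$

The biases at $f_0+g$ and $f_0-g$ differ by $2(L-I)g$. Hence

$$\boldsymbol E\|(L-I)\Theta(\cdot-\xi)\|_2^2\le C\mathcal R^2,\tag{3}$$

and, for real $g$,

$$\|(L-I)g\|_2\le1\quad\text{if } |g|\le f_0\text{ and }\|g\|_{(\sigma)}\le M/2.\tag{4}$$

The integrated variance at $f_0$ is at most $1$. So the Cauchy–Schwarz inequality and Lemma 1 give

$$\|Lg\|_2^2\le n\int\frac{|g*f_\varepsilon|^2}{f_0*f_\varepsilon}\le\frac1n\quad\text{if } |g|\le f_0\text{ and }\hat g=0\text{ on }[-T,T].\tag{5}$$

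Take a nonzero smooth function $\chi\ge0$ supported in $(-S,S)$, and put $\Xi(t)=\boldsymbol E\chi(\xi)e^{\mathrm it\xi}$. Then $|\Xi|\ge c$ near the origin. On $|t|\le6T$, the function $\Xi$ and its derivatives decay faster than any power of $1+|t|$, uniformly in $T$. In the discrete case this follows from Poisson's summation formula.

For integers $m\in[3T,4T]$, let

$$g_m=\boldsymbol E\{\chi(\xi)e^{-\mathrm im\xi}\Theta(\cdot-\xi)\},\qquad\text{so that}\quad \hat g_m(t)=\hat\Theta(t)\,\Xi(t-m).$$

Every Schwartz seminorm of $P_Tg_m$ is $O(T^{-N})$ for each $N$. Apply (4) to multiples of the real and imaginary parts of $P_Tg_m$, and apply (5) to a multiple of $g_m-P_Tg_m$. This gives $\|Lg_m\|_2=o(T^{-\nu})$. Therefore $\|(L-I)g_m\|_2\ge cT^{-\nu}$ for at least $cT$ values of $m$.

By the same decay estimate with $\chi^2$ in place of $\chi$, the Gram matrix of the variables $\chi(\xi)e^{-\mathrm im\xi}$ has bounded norm. Bessel's inequality and (3) now yield

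$$cT^{1-2\nu}\le\sum_m\|(L-I)g_m\|_2^2\le C\mathcal R^2 .$$

Since $2\nu-1=2\sigma'$, the theorem follows.

## IV. Nonlinear Deconvolution Estimator

### A. Minimax Lower Bound

Define

$$\rho_k=\Big(\sigma'+\frac{k-1}2\Big)\Big(1+\frac1{(2k-1)p}\Big),\qquad \rho=\min\Big(\sigma,\ \min_{k\ge1}\rho_k\Big).$$

*Theorem 2:* Under (E2),

$$\mathcal R_n(\mathcal S_0)\ge c(\log n)^{-\rho/s},\qquad \mathcal R_n(\mathcal W)\ge c(\log n)^{-\sigma/s}.$$

These bounds concern the classes. We do not claim them for each individual prior.

### B. Local Moment Estimator

*Theorem 3:* Assume (E1).

a) If $\rho_k>\sigma$ for all $k$, then $\mathcal R_n(\mathcal S_0)\le C(\log n)^{-\sigma/s}$. This condition holds whenever $p>1$, and whenever $p=1$ and $\sigma>1$.

b) In all cases, for every $\epsilon>0$, $\mathcal R_n(\mathcal S_0)\le C(\log n)^{-\rho/s+\epsilon}$.

The minimizer of $\rho_k$ changes from $k$ to $k+1$ at $p=(4\nu-3)/(4k^2-1)$. For jumps, where $\nu=1$, the linear exponent is always $1/2$, whereas the optimal exponent is as follows.

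| Range of $p$ | $[1,2)$ | $[1/3,1]$ | $[1/15,1/3]$ | $[1/35,1/15]$ |
|---|---|---|---|---|
| $\rho$ | $\frac1p$ | $\frac12+\frac1{2p}$ | $1+\frac1{3p}$ | $\frac32+\frac3{10p}$ |

The estimator is built in three steps.

*Rescaling.* This step applies to all of $\mathcal S$. For real $g\in L^2$, let $Ug$ have the transform

$$2T^{\sigma+1}\{1-\gamma(t)\}\,\hat g(Tt)\,1\{t>0\}.$$

Then $(g-P_Tg)(x)=T^{-\sigma}\operatorname{Re}(Ug)(Tx)$. For $f$ as in (1), we have $Uf=Ub+h$, where

$$h=\sum_i\alpha_iH_{\nu_i}(\cdot-x_i),\qquad x_i=T\xi_i,\qquad \alpha_i=\zeta a_iT^{\sigma+1-\nu_i}.$$

Note that $|\alpha_i|\le T^{1/p}|a_i|$. The data provide

$$z=P_4U\tilde f=P_4h+v,\qquad v=P_4U(b+e).$$

Since $Ub$ has its spectrum in $[1,\infty)$, the function $P_4Ub$ is the convolution of $\operatorname{Re}Ub$ with a fixed Schwartz function. So (S1) and (2) give

$$\boldsymbol E_f\|v\|_\infty^\beta\le C,\qquad \boldsymbol E_f\|v\|_2^2\le CT.\tag{6}$$

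Given an estimator $h^\star$ of $h$, put

$$f^\star(x)=P_T\tilde f(x)+T^{-\sigma}\operatorname{Re}h^\star(Tx).\tag{7}$$

Its error is $P_Te-(b-P_Tb)+T^{-\sigma}\operatorname{Re}(h^\star-h)(T\cdot)$. Therefore

$$\boldsymbol E\|f^\star-f\|_2^2\le CT^{-2\sigma}\big(1+T^{-1}\boldsymbol E\|h^\star-h\|_2^2\big).\tag{8}$$

*Local moments.* Now let every $\nu_i$ equal $\nu$. Put

$$u=\min_{k\ge1}\Big\{kp+\frac{2\nu+k-2}{2k-1}\Big\},\qquad\text{so that}\quad 2\min_k\rho_k=2\sigma-\frac{2-u}p .\tag{9}$$

Choose $\theta\in(0,1)$ with $\theta u\le2$. Then choose $\beta\ge2$ with $\theta(1+u/\beta)<1$, and an integer $K>\beta/p$.

Let $\varphi\ge0$ be smooth, nonzero, and supported in $(2,4)$. Set

$$W(x)=(1-\mathrm ix)^{2K}\int e^{\mathrm itx}\varphi(t)\,dt,\qquad \vartheta(x)=2\arctan x .$$

The Schwartz function $W$ has no zero in $[-1,1]$, because $\cos((t-3)x)>0$ there. Since $e^{\mathrm i\vartheta(x)}=(1+\mathrm ix)/(1-\mathrm ix)$, for $0\le j\le2K$ we can write

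$$W(x)e^{\mathrm ij\vartheta(x)}=\int e^{\mathrm itx}\varphi_j(t)\,dt$$

with $\varphi_j$ smooth and supported in $(2,4)$.

On the circle $\mathbb R/2\pi\mathbb Z$, write $\hat\eta(j)=\int e^{\mathrm ij\vartheta}d\eta$ and $\|\eta\|_{-\nu}^2=\sum_j(1+|j|)^{-2\nu}|\hat\eta(j)|^2$. For an integer $l$, define

$$\eta_l=\sum_i\alpha_iW(x_i-l)\,\delta_{\vartheta(x_i-l)},\qquad y_{l,j}=\int e^{-\mathrm itl}\varphi_j(t)\,t^\nu\hat z(t)\,dt .$$

The series converges in $\|\cdot\|_{-\nu}$. On $[2,4]$ we have $t^\nu\hat z(t)=\sum_i\alpha_ie^{\mathrm itx_i}+t^\nu\hat v(t)$. Hence

$$|y_{l,j}-\hat\eta_l(j)|\le C\|v\|_\infty,\qquad 0\le j\le2K.\tag{10}$$

*Penalized fit.* For a finitely supported complex measure $\eta=\sum c_i\delta_{\vartheta_i}$, define its *rarity* by

$$R(\eta)=\max\Big\{1,\ \max\ \prod_{j=1}^k|c_{i_j}|^p\ \prod_{j=2}^k\operatorname{dist}(\vartheta_{i_j},\vartheta_{i_1})^{-1}\Big\}.$$

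The inner maximum is over all $k\ge1$ and all $k$-tuples of distinct atoms of modulus greater than $1$. The rarity is nondecreasing in each $|c_i|$.

Let $\eta_l^\star$ be a measurable choice that minimizes, to within $1$, the criterion

$$\max_{0\le j\le2K}|y_{l,j}-\hat\eta(j)|^\beta+R(\eta)\tag{11}$$

over measures with at most $K$ atoms, each of modulus at most $\bar A=MT^{1/p}\|W\|_\infty$.

Finally, take a smooth $\chi$ supported in $(-1,1)$ with $\sum_l\chi(\cdot-l)=1$. Writing $y=\tan(\vartheta/2)$, set

$$h^\star(x)=\sum_{|l|\le ST+1}\int\frac{\chi(y)}{W(y)}\,H_\nu(x-l-y)\,d\eta_l^\star(\vartheta),\tag{12}$$

where $\chi/W$ is zero outside $(-1,1)$. The estimator is (7) with this $h^\star$.

### C. Proof of Theorem 2

Let $g_0\ne0$ be a real Schwartz function with spectrum in $[-1,1]$, and put $g(x)=cT^{-\sigma}g_0(x)\cos 2Tx$. For small $c$, we have $|g|\le f_0$ and $\|g\|_{(\sigma)}\le M/2$. Lemma 1, applied to $f_0$ and $f_0+g$, gives the bound $cT^{-\sigma}$ for both classes.

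It remains to prove $\mathcal R_n(\mathcal S_0)\ge cT^{-\rho_k}$ for each fixed $k$. Let $\omega=(a_i,\xi_i)_{i\le k}$ have independent coordinates, with $a_i$ uniform on $[-c_0,c_0]$ and $\xi_i$ uniform on $[-S,S]$. With $\Theta=\operatorname{Re}(\mathrm iH_\nu)$, put

$$F_\omega=\sum_{i\le k}a_i\Theta(\cdot-\xi_i).$$

For small $c_0$, we have $|F_\omega|\le f_0/4$, and the law $\pi_0$ of $f_0+F_\omega$ belongs to $\mathcal S_0$.

*Pairs of clusters.* The Jacobian of the map $(a,y)\mapsto(\sum_ia_iy_i^j)_{0\le j<2k}$ is $\prod a_i$ times a confluent Vandermonde determinant. It is therefore nonzero on the region $0<a_i<c_0$, $0<y_1<\dots<y_k<1$. So there are open subsets $O,O'$ of this region and a diffeomorphism $O\to O'$, with Jacobian bounded above and below, that preserves the moments of order at most $2k-2$ and changes the last moment by a fixed nonzero amount.

Let

$$\delta=c_1T^{-1-1/((2k-1)p)}.$$

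Let $\Omega$ be the set of configurations $(a_i,x+\delta y_i)_{i\le k}$ with $(a,y)\in O$ and $x\in\delta\mathbb Z\cap[-S,S-\delta]$. Define $\Omega'$ from $O'$ in the same way. The diffeomorphism induces a bijection $\omega\mapsto\omega'$ from $\Omega$ to $\Omega'$ with the same Jacobian bounds. Moreover, $\boldsymbol P(\Omega)\ge c\delta^{k-1}$.

For $\omega\in\Omega$, put $g=F_\omega-F_{\omega'}$. Then $\hat g(t)=\hat\Theta(t)e^{\mathrm itx}D(\delta t)$. Here $D$ has bounded derivatives, and

$$D(t)=c_2t^{2k-1}+O(t^{2k})$$

uniformly in $\omega$, with a fixed $c_2\ne0$.

*Absorbing the low frequencies.* Write $P_Tg=\sum_{1\le2^j\le T}g_{(j)}$, where $g_{(0)}=P_1g$ and $g_{(j)}=(P_{2^j}-P_{2^{j-1}})g$. Two integrations by parts give

$$|g_{(j)}(y)|\le C\,2^{j(1-\nu)}(\delta2^j)^{2k-1}(1+2^j|y-x|)^{-2}\le Cc_1^{2k-1}\,2^{-j\sigma}(1+y^2)^{-1}.$$

The second step uses $1-\nu=1/p-\sigma$ and $2^j\le T$. Since $g_{(j)}$ has its spectrum in $[-2^{j+1},2^{j+1}]$, for small $c_1$ we obtain $|P_Tg|\le f_0/4$ and $\|P_Tg\|_{(\sigma)}\le M/2$.

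Define a second prior $\pi_1$ as follows. The configuration has the same distribution as before, but when it equals $\omega'\in\Omega'$, the background is $f_0+P_Tg$ instead of $f_0$. Then $\pi_1\in\mathcal S_0$.

The density of $\pi_0$ at $\omega$ and that of $\pi_1$ at $\omega'$ differ by $g-P_Tg$, to which Lemma 1 applies. We have $|D|\ge c$ on a fixed interval of positive numbers, and $\delta T\to0$. Hence $\|g-P_Tg\|_2^2\ge c\delta^{2\nu-1}$. Integrating over $\Omega$ shows that the two average squared risks add up to at least

$$c\,\delta^{k-1}\delta^{2\nu-1}\ge cT^{-2\rho_k}.$$

This proves Theorem 2.

Without the factor $\delta^{k-1}$, the exponent would tend to $\sigma'$ as $k\to\infty$. So no power of $\log n$ can be gained if the locations are least favorable.

### D. Proof of Theorem 3

We first bound the random configuration seen from one window. Let $w\ge0$ be continuous with $w(x)^p\le C(1+x^2)^{-1}$. Fix $l$, and put

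$$A_i=T^{1/p}|a_i|\,w(x_i-l),\qquad \vartheta_i=\vartheta(x_i-l).$$

Let $A_{(1)}\ge A_{(2)}\ge\cdots$ be the ordered values. Set $\bar p=1$ if $p<1$ and $\bar p=2$ otherwise, and define

$$V_K=\Big(\sum_{i>K}A_{(i)}^{\bar p}\Big)^{1/\bar p}.$$

*Lemma 2:* Under (S2), the following bounds hold uniformly in $l$ and $T$.

a) $\boldsymbol EV_K^\beta\le C$ if $2\le\beta<(K+1)p$.

b) If $\eta$ consists of at most $K$ of the atoms $A_i\delta_{\vartheta_i}$, chosen in any way, then $\boldsymbol ER(\eta)^{\theta'}\le C$ for each $0<\theta'<1$.

c) If $1<p<2$, then $\boldsymbol E\{A_{(1)}+V_1^2+A_{(1)}V_1\}\le C$.

*Proof:* If $x_i-l$ lies in an interval $I$, then $A_i>y$ forces $|a_i|>yT^{-1/p}/\sup_Iw$. The corresponding factor in (S2) is $M^py^{-p}|I|\sup_Iw^p$. Refine the intervals and use $d\vartheta=2\,dx/(1+x^2)$. For Borel sets $E\subset(-\pi,\pi)^k$, this gives

$$\boldsymbol E\,\#\{\text{distinct }i_1,\dots,i_k:\ A_{i_j}>y_j\text{ for all }j,\ (\vartheta_{i_j})_j\in E\}\le C_0^k\,|E|\prod_jy_j^{-p}.\tag{13}$$

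a) By (13), $\boldsymbol P(A_{(i)}>y)\le(2\pi C_0y^{-p})^i/i!$. Thus $\boldsymbol P(A_{(i)}>Cyi^{-1/p})\le y^{-pi}$, and $(\boldsymbol EA_{(i)}^\beta)^{1/\beta}\le Ci^{-1/p}$ for $i>K$. Now apply Minkowski's inequality and $\bar p>p$.

b) Bound the maximum by the sum over all tuples of length at most $K$. Divide each modulus greater than $1$ into dyadic ranges and apply (13). The result is finite because $\sum_{j\ge0}2^{jp(\theta'-1)}<\infty$ and $\int_0^\pi t^{-\theta'}dt<\infty$.

c) Let $G(y)=\min(y,y^2)$. Since $\int_0^\infty G'(y)y^{-p}dy<\infty$, (13) shows that

$$\Sigma=1+\sum_iG(A_i)+\sum_{i\ne j}G(A_i)G(A_j)$$

has bounded mean. We have $A_{(1)}\le1+G(A_{(1)})$ and $V_1\le1+\sum_{i\ge2}G(A_{(i)})$. For $i\ge2$, we also have $A_{(i)}^2\le G(A_{(i)})\{1+G(A_{(1)})\}$. So each of the three terms is at most $\Sigma$. □

The next lemma is deterministic and requires no separation of the atoms.

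*Lemma 3:* Let $\eta$ and $\eta'$ be complex measures on the circle with at most $K$ atoms each, and put $\Delta=\eta-\eta'$. If $|\hat\Delta(j)|\le1$ for $0\le j\le2K$, then for all $j\in\mathbb Z$,

$$|\hat\Delta(j)|^u\le C(1+|j|)^{2\nu-1}\max\{R(\eta),R(\eta')\},$$

where $C$ depends only on $K$, $p$, and $\nu$.

*Proof:* Choose any point of the circle as the origin. For $t\ge0$, let $\mathcal T_t$ be the set of $C^{2K}$ functions $g$ supported in $[-e^{-t},e^{-t}]$ with $\|g^{(j)}\|_\infty\le e^{jt}$ for $0\le j\le2K$. Put

$$F(t)=\sup_{g\in\mathcal T_t}\Big|\int g\,d\Delta\Big| .$$

It suffices to prove, for every choice of origin, that

$$F(t)^u\le Ce^{(2\nu-1)t}\max\{R(\eta),R(\eta')\}.\tag{14}$$

Indeed, take $e^t=1+|j|$. A smooth partition of unity splits $e^{\mathrm ij\vartheta}$ into bounded multiples of translates of members of $\mathcal T_t$, and only boundedly many pieces contain an atom.

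*Step 1: The coarsest scale.* Interpolate $g\in\mathcal T_0$ at the atoms by a polynomial in $e^{\mathrm i\vartheta}$ of degree less than $2K$. At nodes on the unit circle, a divided difference of order $m$ of the $j$th power, $j\in\mathbb Z$, has modulus at most $(1+|j|)^m$. Expanding $g$ in its Fourier series therefore shows that its divided differences of order less than $2K$ are bounded. By Newton's formula, the polynomial has bounded coefficients. Hence $F(0)\le C$.

*Step 2: From one scale to another.* Suppose that at most $m$ atoms of $\eta$ and $\eta'$ together lie in $(-e^{-t},e^{-t})$ and have modulus greater than $B$, where $1\le m\le 2K$. We claim that

$$F(t')\le Ce^{(m-1)(t'-t)}\{F(t)+B\},\qquad t'\ge t.\tag{15}$$

For $t'\le t+1$, this follows from $e^{-2K}\mathcal T_{t'}\subset\mathcal T_t$.

Otherwise, take $g\in\mathcal T_{t'}$, and let $P$ be the polynomial in $\vartheta$ of least degree that interpolates $g$ at those atoms. The divided differences of $g$ of order $j$ are at most $e^{jt'}$. Let $\chi_t$ be a dilate of a fixed smooth cutoff, supported in $[-e^{-t},e^{-t}]$ and equal to $1$ on the middle half of this interval. Newton's formula gives

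$$\chi_tP\in Ce^{(m-1)(t'-t)}\mathcal T_t .$$

The function $g-\chi_tP=\chi_t(g-P)$ vanishes at the interpolated atoms and outside the interval. The remaining atoms, at most $2K$ in number, have modulus at most $B$. This proves (15).

*Step 3: A moving threshold.* We define a continuous nondecreasing function $B(t)$ with $B(0)=1$. Call an atom $c\delta_\vartheta$ *active* at time $t$ if $|\vartheta|<e^{-t}$ and $|c|>B(t)$. Let $k(t)$ and $k'(t)$ count the active atoms of $\eta$ and $\eta'$, and put $m=k+k'$. Let $\log B$ grow at the rate $(m(t)-1)_+$.

An atom that is inactive remains so. Hence this rule defines $B$ successively on at most $2K+1$ intervals, on each of which the active set is constant. Applying (15) on each interval gives $F(t)\le CB(t)$ for all $t$.

Fix $t$, and let $\tau$ be the smaller of $t$ and the first time at which $m=0$. Then $B(t)=B(\tau)$, so

$$\log\{B(t)^ue^{-(2\nu-1)t}\}\le\int_0^\tau\{u(m-1)-(2\nu-1)\}.\tag{16}$$

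*Step 4: Active atoms force rarity.* Let $\tau_1\ge\tau_2\ge\cdots$ be the lengths of time within $[0,\tau)$ for which the initially active atoms of $\eta$ stay active. The $i$th of these atoms has modulus at least $B(\tau_i)$ and lies within $2e^{-\tau_i}$ of the first. Therefore

$$\log R(\eta)+K\ge p\sum_i\log B(\tau_i)+\sum_{i\ge2}\tau_i\ge\int_0^\tau\big[k\{1+p(m-1)\}-1\big].$$

The same holds for $\eta'$ and $k'$. Average the two inequalities with weights $\frac12+\lambda$ and $\frac12-\lambda$, and compare with (16). We see that (14) follows if some $\lambda\in[-\frac12,\frac12]$ satisfies

$$Q(m)\le\lambda(k-k')\{1+p(m-1)\}\quad\text{throughout }[0,\tau),\tag{17}$$

where

$$Q(m)=u(m-1)-(2\nu-2)-\frac m2\{1+p(m-1)\}.$$

*Step 5: Choice of the weights.* The function $Q$ is quadratic with leading coefficient $-p/2$. By (9), it is nonpositive at every positive even integer. Also $Q(1)<0$. If $Q(m)\le0$ throughout $[0,\tau)$, take $\lambda=0$.

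Otherwise, at some time $m$ equals an odd number $m_0\ge3$ with $Q_0=Q(m_0)>0$. By symmetry, assume that $k>k'$ at that time. For integers $j\ge0$,

$$Q(m_0\pm j)=(1-j)Q_0+jQ(m_0\pm1)-\frac p2\,j(j-1)\le(1-j)\Big(Q_0+\frac{pj}2\Big).\tag{18}$$

Moreover, $2Q_0=p+Q(m_0+1)+Q(m_0-1)\le p$. So

$$\lambda=\frac{Q_0}{1+p(m_0-1)}$$

lies in $(0,\frac12)$.

Both $k$ and $k'$ are nonincreasing. Hence $k-k'\ge1-j$ at any time when $|m-m_0|=j$. For $j=0$, (17) holds by the choice of $\lambda$. For $j\ge1$, we have $\lambda\{1+p(m-1)\}\le Q_0+pj/2$, so (17) follows from (18). □

We now prove Theorem 3. Replacing $\eta_l^\star$ by $\eta_l$ in (12) gives $h$. We claim that

$$\|h^\star-h\|_2^2\le C\sum_{|l|\le ST+1}\|\eta_l^\star-\eta_l\|_{-\nu}^2 .\tag{19}$$

To see this, let $\|g\|_2=1$. The function $G(y)=\int g(x)H_\nu(x-y)\,dx$ has bounded Sobolev norm of order $\nu$. The squared Sobolev norms on the circle of the functions $\vartheta\mapsto(\chi/W)(y)\,G(l+y)$ then have a bounded sum over $l$. This localization bound is immediate for integer orders and follows by interpolation for the others. The Cauchy–Schwarz inequality gives (19).

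Fix $l$, and use Lemma 2 with $w=|W|$. Let $\eta^\circ$ be the part of $\eta_l$ formed by the $K$ atoms with the largest $A_i$. Put

$$N=1+\|v\|_\infty+\|\eta_l-\eta^\circ\|_{-\nu}.$$

Point masses have bounded $\|\cdot\|_{-\nu}$ norm. Bound $\zeta$ by $1$, and use the triangle inequality if $p<1$ and the Khintchine–Kahane inequality if $p\ge1$. This gives $\boldsymbol E\|\eta_l-\eta^\circ\|_{-\nu}^\beta\le C\boldsymbol EV_K^\beta$. By (6) and Lemma 2 a), $\boldsymbol EN^\beta\le C$.

The measure $\eta^\circ$ is admissible in (11). By (10), the criterion at both $\eta^\circ$ and $\eta_l^\star$ is at most

$$Z=CN^\beta+R(\eta^\circ).$$

By Lemma 2 b), $\boldsymbol EZ^{\theta'}\le C$ for every $0<\theta'<1$.

Let $\Delta=\eta_l^\star-\eta^\circ$. Then $|\hat\Delta(j)|\le2Z^{1/\beta}$ for $0\le j\le2K$. Dividing both measures by $2Z^{1/\beta}\ge1$ does not increase their rarities. So Lemma 3 gives

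$$|\hat\Delta(j)|^u\le C(1+|j|)^{2\nu-1}Z^{1+u/\beta}.$$

Also $|\hat\Delta(j)|\le2K\bar A$. Hence

$$\|\Delta\|_{-\nu}^2\le C\bar A^{2-\theta u}Z^{\theta(1+u/\beta)}\sum_j(1+|j|)^{-2\nu+\theta(2\nu-1)}.$$

The series converges because $\theta<1$, and the power of $Z$ is less than $1$. Combining this bound with (19) and (8) yields

$$\boldsymbol E\|f^\star-f\|_2^2\le CT^{-2\sigma+(2-\theta u)/p}.$$

By (9), the condition in part a) says that $u>2$. In that case take $\theta=2/u$. If $u\le2$, take $\theta$ close to $1$ to obtain part b).

Finally, let $p\ge1$. The terms of (9) with $k\ge2$ exceed $2$. The term with $k=1$ is $p+2\nu-1$, which exceeds $2$ unless $p=\nu=1$. This proves the last assertion of part a).

## V. Adaptation Results

For $p>1$, it is enough to fit one singularity per cell by least squares, and its order can be fitted as well. Let $w(x)=(1+x^2)^{-1}$ and $w_l=w(\cdot-l)$, and put

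$$\mathcal D=\{\alpha H_\mu(\cdot-y):\ \alpha\in\mathbb C,\ 1\le\mu\le\bar\nu,\ y\in\mathbb R\}.$$

For each $l\in\mathbb Z$, let $g_l\in\mathcal D$ minimize $\|w_l(z-P_4g)\|_2$. The minimum is attained, because the normalized functions $w_lP_4g$ tend weakly to zero as $|y|\to\infty$. Let $h^\star=g_l$ on $[l,l+1)$, and let $f_A^\star$ be the resulting estimator (7).

The fit is homogeneous in $z$, so the factors $T^{\sigma}$ and $T^{-\sigma}$ cancel. Thus $f_A^\star$ depends only on the data, the error distribution, and $\bar\nu$.

*Theorem 4:* Assume (E1). For all $1<p<2$, $\sigma\ge1/p$, and $M,S>0$ with $\nu\le\bar\nu$,

$$\mathcal R_n(f_A^\star,\mathcal S)\le C(\log n)^{-\sigma/s}.$$

Moreover, for every density $f\in L^2$,

$$\boldsymbol E_f\|f_A^\star-f\|_2^2\le C\|f-P_Tf\|_2^2+CTn^{-1/2}.$$

If (E2) also holds, the first bound is optimal by Theorem 2. The second shows that $f_A^\star$ attains the worst-case rate of Proposition 1.

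*Lemma 4:* Let $g=\alpha H_\mu(\cdot-y)$ and $g'=\alpha'H_{\mu'}(\cdot-y')$ belong to $\mathcal D$. With $N=\|wP_4(g-g')\|_2$ and $A=|\alpha|w(y)$,

$$\|w(g-g')\|_2^2\le C(N^2+NA).$$

*Proof:* We have $w(x)/w(y)\le2\{1+(x-y)^2\}$, and $H_\mu$ decays rapidly, uniformly in $\mu$. Hence $\|wg\|_2\asymp\|wP_4g\|_2\asymp A$. For the same reasons, the cosine of the angle between $wP_4g$ and $wP_4g'$ is at most $1/2$ in modulus once $|y-y'|$ exceeds some constant $L_0$. In that case $\|w(g-g')\|_2\le CN$.

Now let $|y-y'|\le L_0$. We claim that

$$N\ge c\,w(y)\big\{|\alpha-\alpha'|+|\alpha|\,(|y-y'|+|\mu-\mu'|)\big\}.\tag{20}$$

Since $w\ge cw(y)$ on $[y,y+1]$, we can translate and rescale. It then suffices to show, for $y=0$ and $\max(|\alpha|,|\alpha'|)=1$, that

$$\|P_4(g-g')\|_{L^2[0,1]}\ge cD,\qquad D=|\alpha-\alpha'|+|y'|+|\mu-\mu'|.$$

Suppose that the ratio of the left side to $D$ tends to zero along a convergent sequence of parameters. A band-limited function that vanishes on $[0,1]$ vanishes identically. So the limits satisfy $\alpha t^{-\mu}=\alpha't^{-\mu'}e^{\mathrm ity'}$ on $[2,4]$, which forces $D\to0$. Along a subsequence, $P_4(g-g')/D$ then converges to a band-limited function whose transform on $[2,4]$ is

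$$(c_0+c_1t+c_2\log t)\,t^{-\mu},\qquad (c_0,c_1,c_2)\ne0 .$$

This function cannot vanish on $[0,1]$. The contradiction proves (20).

Since $\mu,\mu'\ge1$, Plancherel's theorem, applied to the transform and its first two derivatives, gives

$$\|(1+x^2)\{H_\mu(x)-H_{\mu'}(x-\delta)\}\|_2\le C\big(|\mu-\mu'|+|\delta|^{1/2}\big),\qquad|\delta|\le L_0 .$$

Therefore

$$\|w(g-g')\|_2^2\le Cw(y)^2\big\{|\alpha-\alpha'|^2+|\alpha|^2|\mu-\mu'|^2+|\alpha|^2|y-y'|\big\},$$

and (20) completes the proof. □

*Proof of Theorem 4:* Comparing $g_l$ with the zero function gives $\|w_lg_l\|_2\le C\|w_lz\|_2$. Thus $\|h^\star\|_2\le C\|z\|_2$, and the second assertion follows from (2) and the definition of $U$.

For the first assertion, fix $l$ and use Lemma 2 with the present $w$. Let $g$ be the term of $h$ with the largest $A_i$, and put

$$N_l=\|w_l(h-g)\|_2+\|w_lv\|_2 .$$

The operator $P_4$ is bounded in the weighted norm. So the minimizing property of $g_l$ gives $\|w_lP_4(g-g_l)\|_2\le CN_l$. By Lemma 4,

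$$\int_l^{l+1}|h^\star-h|^2\le C\big(N_l^2+N_lA_{(1)}\big).\tag{21}$$

Bound $\zeta$ by $1$ and average over the signs. The conditional mean of $\|w_l(h-g)\|_2^2$ is then at most $CV_1^2$. By (6) and Lemma 2 c), the right side of (21) has bounded mean. Hence the cells with $|l|\le(S+1)T$ contribute at most $CT$ to $\boldsymbol E\|h^\star-h\|_2^2$.

For the other cells, use $N_lA_{(1)}\le N_l^2+A_{(1)}^2$ and

$$\boldsymbol E\sum_iA_i^2\le CT^{2/p}(|l|-ST)^{-4}.$$

These cells contribute at most $CT^{2/p-3}+C\boldsymbol E\|v\|_2^2\le CT$. Now apply (8). □

## VI. Exchangeable Wavelet Coefficients

A compactly supported wavelet, however fine, also leaves a trace at low frequencies. Write

$$\hat\psi(t)=c_\psi\,t^re^{\mathrm ix_\psi t}\,\Psi(t),\qquad \Psi(t)=1+c_\Psi t^d+O(t^{d+1}),$$

with $x_\psi$ real, $d\ge2$, and $c_\psi c_\Psi\ne0$. Put $\kappa=r+d+1/2$.

*Theorem 5:* Assume (E1), $1\le p<2$, and $1/p\le\sigma<r$. For every $0<\theta<\sigma'/(\sigma'+\kappa)$,

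$$\mathcal R_n(\mathcal W)\le C(\log n)^{-\min\{\sigma,\ \sigma'+\theta/(2p)\}/s}.$$

If (E2) also holds, Theorem 1 shows that linear estimators are suboptimal throughout this range. When $2-p<\sigma'/(\sigma'+\kappa)$, Theorem 2 shows that the optimal rate is $(\log n)^{-\sigma/s}$. For smaller $p$ we have not determined the optimal exponent.

The choice of wavelet matters. With Meyer's wavelets, the perturbation in the proof of Proposition 1 can be placed at a random position, and then no gain is possible.

*Proof:* Write $T=2^J$ and $g^\circ(x)=T^\sigma g(x/T)$. Then

$$f^\circ=f_1+b_1+h,\qquad h=\sum_{j\ge0}\sum_k\alpha_{j,k}\psi_{j,k},\qquad \|\alpha_{j\cdot}\|_p\le MT^{1/p}2^{-j\sigma'}.$$

Here $f_1\in V_0$, and $b_1$ is the rescaled error in projecting $b$ onto $V_J$. Since $\sigma<r$, the standard approximation bound [16, Chs. 8 and 9] gives $\|b_1\|_\infty\le C$ and $\|b_1\|_2^2\le CT$.

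Take a nonzero smooth $\varphi$ supported in $(0,1)$, and define $\mathcal Ag$ by its transform

$$\varphi(t)\{\hat g(t)\hat\phi(t+2\pi)-\hat g(t+2\pi)\hat\phi(t)\}.$$

This is a sum of convolutions of $g$ and $e^{2\pi\mathrm ix}g$ with Schwartz functions. The operator $\mathcal A$ commutes with integer translations and annihilates $V_0$. Thus

$$z=\mathcal A\tilde f^\circ=\mathcal Ah+v,\qquad \boldsymbol E_f\|v\|_\infty^4\le C .$$

*Step 1: Injectivity.* Let $g$ be a finite combination of wavelets $\psi_{j,k}$ with $j\ge0$ and derivatives of point masses. Suppose that $\mathcal Ag=0$ on $[0,1]$. By analyticity, $\hat g/\hat\phi$ is $2\pi$-periodic. It is bounded because $\hat\phi\ne0$ on $[-\pi,\pi]$. Hence $g\in V_0$. So $g$ contains no point masses or their derivatives, and orthogonality gives $g=0$.

*Step 2: Two wavelets.* Let $\Lambda_{x,\delta}$ have the transform $t^re^{\mathrm itx}\Psi(\delta t)$. Then $\psi_{j,k}=c_\psi\delta^{r+1/2}\Lambda_{x,\delta}$, where $\delta=2^{-j}$ and $x=(k+x_\psi)\delta$. Consider two distinct wavelets with $x\in[0,1]$ and $|x-x'|\le L_0$, and let $\max(|\alpha|,|\alpha'|)=1$. We claim that

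$$\|\mathcal A(\alpha\Lambda_{x,\delta}-\alpha'\Lambda_{x',\delta'})\|_{L^2[0,1]}\ge cD,\qquad D=|\alpha-\alpha'|+|x-x'|+|\delta^d-\delta'^d|.$$

If this fails along a convergent sequence, Step 1 shows that the two limits coincide. Since the wavelets are distinct, the limit of $\delta$ must be zero. The function $\Psi(\delta t)$ is continuously differentiable in $\delta^d$. So a subsequence of the difference quotients converges to the image under $\mathcal A$ of a nonzero combination of the derivatives of orders $r$, $r+1$, and $r+d$ of a point mass. This contradicts Step 1 and proves the claim.

For distinct wavelets, $D\ge c\max(\delta,\delta')^d$. Step 1 and compactness also give $\|w\mathcal A\Lambda_{x,\delta}\|_2\asymp w(x)$, with $w$ as in Section V. Wavelets more than $L_0$ apart are treated by near orthogonality, as in Lemma 4. It follows that, if $g$ and $g'$ are multiples of distinct wavelets and $g$ has level $j$, then

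$$\|w_lg\|_2\le C2^{j\kappa}\|w_l\mathcal A(g-g')\|_2 .$$

If they are multiples of the same wavelet, the right side bounds $\|w_l(g-g')\|_2$.

Choose $\sigma_1<\sigma'$ with $\theta=\sigma_1/(\sigma_1+\kappa)$, and put $A(g)=2^{j\sigma_1}\|w_lg\|_2$. Taking a geometric mean eliminates the level:

$$\|w_l(g-g')\|_2\le C\,\|w_l\mathcal A(g-g')\|_2^\theta\,\{A(g)+A(g')\}^{1-\theta}.\tag{22}$$

*Step 3: The local fit.* Let $g_l$ minimize, to within $1$, the criterion

$$\|w_l(z-\mathcal Ag)\|_2^2+A(g)$$

over real multiples $g$ of single wavelets with $j\ge0$ and $A(g)\le\bar A=MT^{1/p}$. Put $h^\star=g_l$ on each of the $O(T)$ cells $[l,l+1)$ that the support of $h$ can meet, and $h^\star=0$ elsewhere.

Let $A_i$ be the values of $A$ at the terms of $h$. Let $g$ be the term with the largest value, and put $V^2=\sum_{i\ge2}A_{(i)}^2$. Orthonormality and compact support give $\|w_l(h-g)\|_2\le CV$. So the criterion at both $g$ and $g_l$ is at most

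$$Z=C\big(1+V^2+\|v\|_\infty^2+A_{(1)}\big).$$

We have $\sum_{j,k}(2^{j\sigma_1}|\alpha_{j,k}|)^p\le CT$. At a uniformly random position $k$, the mean of $\|w_l\psi_{j,k}\|_2^p$ is at most $C/T$. For two distinct coefficients under independent random permutations of the levels, the mean of the product is at most $C/T^2$. Exchangeability therefore gives

$$\boldsymbol E\sum_iA_i^p\le C,\qquad \boldsymbol E\sum_{i\ne i'}A_i^pA_{i'}^p\le C .$$

Since $V^{2p}\le(\sum_{i\ge2}A_{(i)}^p)^2\le\sum_{i\ne i'}A_i^pA_{i'}^p$, we obtain $\boldsymbol EZ^p\le C$. By (22),

$$\|w_l(g_l-h)\|_2^2\le CZ+CZ^\theta\min(Z,\bar A)^{2-2\theta}\le CZ^p\bar A^{(2-\theta-p)_+}.$$

Hence $\boldsymbol E\|h^\star-h\|_2^2\le CT^{1+(2-\theta-p)_+/p}$.

*Step 4: The coarse part.* Let $\Pi g$ be the element of $V_0$ whose transform agrees with $\hat g$ on $[-\pi,\pi]$. This defines a bounded projection on $L^2$. Define $f^\star$ by

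$$(f^\star)^\circ=h^\star+\Pi(\tilde f^\circ-h^\star).$$

Then $(f^\star-f)^\circ=(I-\Pi)(h^\star-h-b_1)+\Pi e^\circ$. Consequently,

$$\boldsymbol E\|f^\star-f\|_2^2\le CT^{-2\sigma+(2-\theta-p)_+/p}=CT^{-\min(2\sigma,\ 2\sigma'+\theta/p)}.\qquad\square$$
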